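\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{How Many Multipoles of Spherical Regression Are Gaussian?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
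Regression on $\Sd$ with $n$ uniform random design points is often analyzed as if the harmonic coefficients up to a degree $L$ were observed in independent Gaussian noise of variance $\sigma^2/n$. Asymptotic equivalence justifies this for smoothness $\beta>d/2$. For $\beta<d/2$, where equivalence fails, we find the largest $L$ for which the truncated sequence model can still be simulated from the data in total variation.

Over Sobolev balls this is possible if and only if $L^d=o(n^{2\beta/d})$. At the minimax truncation level, the smoothness threshold therefore drops from $d/2$ to exactly $(\sqrt5-1)d/4$. Over Besov balls $B^\beta_{p,q}$ with $p\ge2$, the critical number of coefficients has the exponent
\[
\gamma=\min\Bigl\{\frac{p\beta}{d},\ \frac{4\beta}{2\beta+d},\ \frac{d}{2d-2\beta}\Bigr\}.
\]
Below the critical level we construct the simulation explicitly. Above it, the error of every simulation tends to one.

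\medskip
\textbf{Keywords:} Le Cam deficiency; Random design; Gaussian sequence model; Spherical harmonics; Spectral truncation; Besov spaces.

\medskip
\textbf{MSC (2020):} 62B15; 62G08; 62G20; 42C10
\end{abstract}

\section{Introduction}

The Gaussian sequence model is the standard proxy for nonparametric regression. On the sphere it turns isotropic Gaussian priors into products of one-dimensional conjugate models. Durastanti \cite{Dur26} bases a Bayesian theory of spherical regression on this reduction. He truncates the sequence at degree $L_n\simeq n^{1/(2\alpha+d)}$, where $\alpha>d/2$ indexes the prior, and allows any Sobolev smoothness $0<\beta\le\alpha$ for the truth.

The reduction is stated in \cite{Dur26} as an exact identity for the empirical harmonic coefficients. In that form it does not hold, since the randomness of the design adds to their variance; see \eqref{eq:raw}. It can be justified asymptotically by Le Cam's theory \cite{LC86}. Equivalence of regression and white noise was proved by Brown and Low \cite{BL96} for fixed design, by Brown, Cai, Low and Zhang \cite{BCLZ02} and Rei\ss{} \cite{Rei08} for random design, and by Kroll \cite{Kro25} on the sphere. These results require $\beta>d/2$. At lower smoothness there are counterexamples \cite{BZ98,ES96,Kro25}. The sharp deficiency rates of \cite{RS18}, for density estimation, also concern the range above the threshold.

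The counterexamples involve the whole sequence, whereas \cite{Dur26} uses only an initial segment. This suggests the following question. \emph{When $\beta<d/2$, up to which degree can the sequence model be simulated from the regression data?} Finite-dimensional approximations occur as steps in equivalence proofs. For instance, the low-frequency step of \cite{Rei08} treats $o(n^{1/2})$ coefficients. To our knowledge, the question has not been considered below the equivalence threshold.

We answer it for all Besov balls with $p\ge2$. The critical number of coefficients is $n^\gamma$, with $\gamma$ as in the abstract. For $p<\infty$ the condition $L^d=o(n^\gamma)$ is necessary and sufficient, except that a logarithmic gap remains where two of the three phases meet. The exponent is positive for every $\beta>0$ and tends to one as $\beta\uparrow d/2$. Thus a large part of the sequence model survives the loss of equivalence. The surviving part contains the minimax truncation when $\beta>(\sqrt5-1)d/4$ for Sobolev balls, and when $\beta>d/4$ for H\"older balls.

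Our construction borrows the triangular whitening of \cite{BCLZ02,Rei08}, localization by a pilot estimator \cite{Nus96}, block thresholding \cite{Cai99}, and the second moment method for Gaussian mixtures \cite{IS03}. The main difficulty is that, for $\beta<d/2$, the error left after whitening need not be $o(n^{-1/2})$ in norm. We show that it is nevertheless hidden by the noise once the design is integrated out, because it is nearly centered and nearly independent across locations. The lower bounds compare Bayes problems, in the spirit of \cite{BZ98}. Two of them use truncated isotropic Gaussian priors, for which the addition formula removes the first-order effect of the design.

\paragraph{Plan of the paper.}
Section~\ref{sec:prel} introduces the function classes and the two experiments. Section~\ref{sec:main} states the threshold and its consequences. The simulation is constructed in Section~\ref{sec:con}. Section~\ref{sec:proofs} contains the proofs.

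\section{Preliminaries}\label{sec:prel}

This section fixes notation. We write $\lesssim$ and $\simeq$ for bounds up to constants that do not depend on $n$, on the resolution levels, or on the regression function. Throughout, $n$ is sufficiently large and $b=\beta/d$.

\subsection{Harmonic structure and smoothness classes}

\paragraph{Spherical harmonics.}
Let $d\ge1$. Norms $\|\cdot\|_p$, inner products and integrals refer to the uniform probability measure $\mu$ on $\Sd$. Let $\{Y_{\ell,m}:\ell\ge0,\ 1\le m\le M_{d,\ell}\}$ be real orthonormal spherical harmonics. Those of degree at most $L$ span a space $\cH_L$, with orthogonal projection $P_L$, reproducing kernel $K_L$ and dimension $D_L$. Unless stated otherwise $L\ge1$, so that $D_L\simeq L^d$. The addition formula and Bernstein's inequality on great circles give
\begin{equation}\label{eq:kernel}
|K_L(x,x')|\le K_L(x,x)=D_L,\qquad K_L(x,x')\ge D_L/2\quad\text{if }\operatorname{dist}(x,x')\le 1/(2L).
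\end{equation}
In particular $\|h\|_p\le D_L^{1/2-1/p}\|h\|_2$ for $h\in\cH_L$ and $p\ge2$.

\paragraph{Besov balls.}
Put $\mathcal E_L(f)_p=\inf_{h\in\cH_L}\|f-h\|_p$. For $1\le q\le\infty$ and $R>0$ define
\[
\|f\|_{B^\beta_{p,q}}=\|f\|_p+\bigl\|\bigl(2^{j\beta}\mathcal E_{2^j}(f)_p\bigr)_{j\ge0}\bigr\|_{\ell^q},
\qquad \Theta=\{f:\|f\|_{B^\beta_{p,q}}\le R\}.
\]
Up to equivalent norms, $p=q=2$ gives the Sobolev space $H^\beta(\Sd)$, and $p=q=\infty$ gives the H\"older--Zygmund space. Let $\|\cdot\|_{W_p}$ be the $L^p$-Sobolev norm of order $2d+1$. The Bernstein and Jackson inequalities \cite[Chapter 4]{DX13} state that
\begin{equation}\label{eq:BJ}
\|h\|_{W_p}\lesssim L^{2d+1}\|h\|_p\quad(h\in\cH_L),\qquad
\mathcal E_L(g)_p\lesssim L^{-(2d+1)}\|g\|_{W_p}\quad(g\text{ smooth}).
\end{equation}
Hence, for $\beta<d/2$ and $T\ge1$,
\begin{equation}\label{eq:member}
\|g\|_p\lesssim A\ \text{ and }\ \|g\|_{W_p}\lesssim AT^{2d+1}\quad\Longrightarrow\quad\|g\|_{B^\beta_{p,q}}\lesssim AT^\beta .
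\end{equation}

\subsection{The two experiments}

\paragraph{Regression and sequence models.}
The regression data are
\[
y_i=f(x_i)+\varepsilon_i,\qquad x_i\sim\mu,\quad\varepsilon_i\sim\mathcal N(0,\sigma^2),\qquad i=1,\dots,n,
\]
with all $x_i,\varepsilon_i$ independent and $\sigma>0$ known. In the truncated sequence model one observes
\begin{equation}\label{eq:seq}
Z=P_Lf+\sigma n^{-1/2}\,\Xi,
\end{equation}
where $\Xi$ is a standard Gaussian vector of $\cH_L$.

The empirical coefficients $\hat a_{\ell,m}=n^{-1}\sum_iy_iY_{\ell,m}(x_i)$ do not follow \eqref{eq:seq}. Indeed, the addition formula gives
\begin{equation}\label{eq:raw}
n\sum_m\operatorname{Var}(\hat a_{\ell,m})=M_{d,\ell}\bigl(\sigma^2+\|f\|_2^2\bigr)-\sum_m\langle f,Y_{\ell,m}\rangle^2 .
\end{equation}

\paragraph{Deficiency.}
We therefore allow any processing of the data. Write $\TV(X,X')\in[0,1]$ for the total variation distance between the laws of $X$ and $X'$. The deficiency of regression with respect to \eqref{eq:seq} is
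\[
\delta_n(L)=\inf_{Z'}\ \sup_{f\in\Theta}\ \TV(Z',Z),
\]
where $Z'$ ranges over all randomized statistics of $(x_i,y_i)_{i\le n}$. It is nondecreasing in $L$. If $\delta_n(L)\to0$, every procedure based on \eqref{eq:seq} can be run on the regression data, with asymptotically the same risk for all losses with values in $[0,1]$, uniformly over $\Theta$. We do not consider the reverse deficiency, since truncation discards information on purpose.

\section{The Critical Truncation Level}\label{sec:main}

This section states the main result and applies it to spectral Bayesian regression. For $0<b<1/2$ and $2\le p\le\infty$ set
\[
\gamma_1=pb,\qquad\gamma_2=\frac{4b}{1+2b},\qquad\gamma_3=\frac1{2-2b},\qquad\gamma=\min\{\gamma_1,\gamma_2,\gamma_3\}.
\]
Both $\gamma_2$ and $\gamma_3$ are smaller than one, and $\gamma_3\le\gamma_2$ if and only if $b\ge1/4$. The three exponents coincide at $(b,p)=(1/4,8/3)$.

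\begin{theorem}[Critical truncation level]\label{thm:main}
Let $0<\beta<d/2$, $2\le p\le\infty$, $1\le q\le\infty$ and $R>0$.
\begin{enumerate}
\item[(i)] If exactly one of $\gamma_1,\gamma_2,\gamma_3$ equals $\gamma$ and $L_n^d=o(n^\gamma)$, then $\delta_n(L_n)\to0$. In all cases, $L_n^d=o(n^\gamma/\log^5n)$ implies $\delta_n(L_n)\to0$.
\item[(ii)] Let $p<\infty$. If $L_n^d\gtrsim n^\gamma$, then $\liminf_n\delta_n(L_n)>0$. If $L_n^d/n^\gamma\to\infty$, then $\delta_n(L_n)\to1$.
\item[(iii)] Let $p=\infty$. If $L_n^d/(n^\gamma\log^3n)\to\infty$, then $\delta_n(L_n)\to1$.
\end{enumerate}
\end{theorem}

For Sobolev balls there is no logarithmic gap.

\begin{corollary}[Sobolev classes]\label{cor:sob}
Let $\Theta$ be a ball of $H^\beta(\Sd)$.
\begin{enumerate}
\item[(i)] If $0<\beta<d/2$, then $\delta_n(L_n)\to0$ if and only if $L_n^d=o(n^{2\beta/d})$.
\item[(ii)] If $\alpha,\beta>0$ and $L_n\simeq n^{1/(2\alpha+d)}$, then $\delta_n(L_n)\to0$ if and only if
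\begin{equation}\label{eq:cond}
2\beta(2\alpha+d)>d^2 .
\end{equation}
Under the reverse strict inequality, $\delta_n(L_n)\to1$.
\item[(iii)] At the minimax truncation level $L_n\simeq n^{1/(2\beta+d)}$, we have $\delta_n(L_n)\to0$ if and only if $\beta>(\sqrt5-1)d/4$.
\end{enumerate}
\end{corollary}

For H\"older balls, comparing $\gamma$ with $1/(1+2b)$ in the same way gives the limit $0$ at the minimax level if $\beta>d/4$, and the limit $1$ if $\beta<d/4$.

\begin{remark}[Spectral Bayesian regression]
Under \eqref{eq:cond}, insert the coefficients constructed in Section~\ref{sec:con} into the diagonal posterior formulas of \cite{Dur26}, in place of $\hat a_{\ell,m}$. The law of the resulting random measure is within $o(1)$ of its law in the sequence model. Contraction statements and coverage probabilities of all credible sets therefore transfer, for every angular power spectrum. When \eqref{eq:cond} fails, no processing of the data produces the truncated sequence model. For every $\alpha$ this happens on a nonempty range of $\beta$. It does not preclude weaker conclusions, such as contraction rates, on that range.
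\end{remark}

\begin{remark}[Interpretation of the three phases]
The following heuristic is not used in the proofs. The part of $f$ that cannot be estimated acts as extra noise, and a relative change $\epsilon$ in the variance of $J$ Gaussian coordinates is visible once $J\epsilon^2\gtrsim1$. A function in $\Theta$ can oscillate with unit amplitude at the sampling scale on a set of measure $n^{-pb}$. This corrupts one coordinate when $D_L\simeq n^{\gamma_1}$. It can also have an unestimable part of mean square $n^{-2b/(1+2b)}$ everywhere, which becomes visible when $D_L\simeq n^{\gamma_2}$. The third phase comes from fluctuations of the local sampling density, which hinder the recovery of the sign of a weak signal.
\end{remark}

The next result shows that, on Sobolev balls, no other design fixed before the responses are seen has a critical level of larger order. Its second part is the classical fooling argument for quadrature \cite{Nov88}. It applies in particular to spherical designs, whose Gram matrix is exactly the identity.

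\begin{proposition}[Other designs]\label{prop:des}
Let $0<\beta<d/2$ and $2\le p\le\infty$, and restrict $\Theta$ to continuous functions. Let $(x_1,\dots,x_n)$ have any joint law, independent of $f$ and of the noise.
\begin{enumerate}
\item[(i)] If $\gamma_1<1$ and $L_n^d/n^{\gamma_1}\to\infty$, the deficiency tends to one.
\item[(ii)] If the design is deterministic, the deficiency tends to one even for $L=0$.
\end{enumerate}
\end{proposition}

\section{Construction of the Gaussian Coefficients}\label{sec:con}

This section defines the statistic behind Theorem~\ref{thm:main}(i). From now on we take $\sigma=1$, by rescaling $y_i$ and $R$.

\paragraph{A local basis.}
Project the $2(d+1)$ faces of the cube $[-1,1]^{d+1}$ radially onto $\Sd$. Each patch has a chart onto $[0,1]^d$, smooth up to the boundary, in which $\mu$ has constant density. To obtain it, compose the radial chart with the triangular map formed by the successive conditional distribution functions. The dyadic subcubes define nested partitions $\cQ_j$, $j\ge0$, into $N_j=2(d+1)2^{jd}$ cells of equal measure.

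Let $V_0=\{0\}$. For $j\ge1$ let $V_j$ consist of the functions that are polynomials of degree at most $2d$, in these charts, on each cell of $\cQ_j$. The orthogonal projections $\Pi_j$ onto $V_j$ are uniformly bounded on $L^p$. Local polynomial approximation and \eqref{eq:BJ} give
\begin{equation}\label{eq:approxh}
\|h-\Pi_jh\|_p\lesssim\min\{1,(L2^{-j})^{2d+1}\}\|h\|_p,\qquad h\in\cH_L .
\end{equation}
Any $f\in\Theta$ is a sum of $h_k\in\cH_{2^k}$ with $\|h_k\|_p\lesssim2^{-k\beta}$, and so
\begin{equation}\label{eq:approxf}
\|f-\Pi_jf\|_p\lesssim N_j^{-b},\qquad f\in\Theta .
\end{equation}

For $Q\in\cQ_j$, let the column vector $\phi_Q$ list an orthonormal basis of the functions in $V_{j+1}$ supported in $Q$, beginning with a basis of those in $V_j$. Let $\psi_Q$ list the remaining entries. These vectors have bounded dimension, and $|\phi_Q|\lesssim N_j^{1/2}\mathbf 1_Q$. The entries of all the $\psi_Q$ form an orthonormal basis of $L^2(\Sd)$, of the type introduced by Alpert \cite{Alp93}.

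\paragraph{Whitening.}
A \emph{batch of size $\nu$} is a regression sample whose design is a Poisson process of intensity $\nu\mu$. Write $\langle u,v\rangle_\nu=\nu^{-1}\sum_iu(x_i)v(x_i)$, and let $G_Q$ be the Gram matrix of $\phi_Q$ for this product. Call $Q\in\cQ_j$ \emph{good} if $N_j\le\nu$ and $\|G_Q-I\|\le1/2$. For good $Q$, apply the Gram--Schmidt procedure for $\langle\cdot,\cdot\rangle_\nu$ to $\phi_Q$, let $\tilde\psi_Q$ be the entries that replace $\psi_Q$, and put
\[
T_Q=\nu^{-1}\sum_iy_i\tilde\psi_Q(x_i).
\]
For all other $Q$, draw $T_Q$ independently from $\mathcal N(0,\nu^{-1}I)$.

\paragraph{The pilot estimator.}
Choose an integer $k_0$ with $2^{k_0d}\simeq\log n$, and put $k'=\max\{k-k_0,0\}$. A \emph{block} is a vector $(T_Q)_{Q\in\cQ_k,\,Q\subset P}$, where $N_k\le\nu$ and $P\in\cQ_{k'}$. Replace each block $z$ by $(1-\lambda/|z|)_+z$, where $\lambda=(C_1\log n/\nu)^{1/2}$ and $C_1$ is a large constant depending only on $d$. The pilot $\tilde f$ has these coefficients in the basis $(\psi_Q)$, and zero coefficients at finer levels.

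\paragraph{Combining the batches.}
We cannot afford to reserve a fixed fraction of the sample for a pilot. Instead, each batch provides the pilot for the next one. Fix $\kappa\in[2,n^{1/4}]$ and let
\[
\nu_s=\kappa^s\nu_0\quad(0\le s\le S),\qquad\sum_{s=0}^S\nu_s=n-\sqrt n\log n,\qquad\nu_*=n-\sum_{s=1}^S\nu_s,
\]
where $S$ is the least integer for which $\nu_0\le\sqrt n$. Then
\begin{equation}\label{eq:sizes}
\nu_0\ge n^{1/5},\qquad\nu_S\ge n/4,\qquad\nu_*\le2\sqrt n\log n,\qquad S\lesssim\log n/\log\kappa .
\end{equation}
Draw independent Poisson counts with means $\nu_s$, and cut the sample accordingly. The counts sum to at most $n$ with probability $1-o(1)$; otherwise we output zero. At a cost $o(1)$ in total variation, we may thus work with independent batches of sizes $\nu_0,\dots,\nu_S$.

Let $\tilde f^{(s)}$ be the pilot of batch $s$. For $s\ge1$, compute $T_Q^{(s)}$ from batch $s$ with the responses $y_i-\tilde f^{(s-1)}(x_i)$. With an independent standard Gaussian $\Xi_0\in\cH_L$, define
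\begin{equation}\label{eq:out}
\tilde Z=\frac{\nu_*}nP_L\tilde f^{(0)}+\frac{\sqrt{\nu_*}}n\,\Xi_0+\sum_{s=1}^S\frac{\nu_s}n\Bigl(P_L\tilde f^{(s-1)}+\sum_Q(T_Q^{(s)})^\top P_L\psi_Q\Bigr).
\end{equation}
The inner series converges almost surely, since $\sum_Q\|P_L\psi_Q\|_2^2=D_L$.

\begin{theorem}[Accuracy of the simulation]\label{thm:up}
Under the assumptions of Theorem~\ref{thm:main}, let $\gamma_0=\min\{\gamma_1,\gamma_2\}$. Uniformly in $f\in\Theta$, $L$ and $\kappa$,
\begin{equation}\label{eq:up1}
\TV(\tilde Z,Z)\lesssim\Bigl(\frac{\kappa D_L\log^5n}{n^{\gamma_0}}\Bigr)^{1/2}+\frac{\log n}{\log\kappa}\Bigl(\frac{D_L}{n^{\gamma_3}}\Bigr)^{1-b}+o(1).
\end{equation}
If $\kappa=2$ and $\gamma_1\ne\gamma_2$, then also
\begin{equation}\label{eq:up2}
\TV(\tilde Z,Z)\lesssim\Bigl(\frac{D_L}{n^{\gamma_0}}\Bigr)^{1/2}+\Bigl(\frac{D_L}{n^{\gamma_3}}\Bigr)^{1-b}\log^4n+o(1).
\end{equation}
\end{theorem}

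\begin{remark}[Unknown smoothness]
With $\kappa=2$ the statistic does not depend on $\beta,p,q$ or $R$. A single procedure therefore covers the full range of Corollary~\ref{cor:sob}(i) on every Sobolev ball, and attains the exponent $\gamma$ on every Besov ball in Theorem~\ref{thm:main}.
\end{remark}

\section{Proofs}\label{sec:proofs}

We write $D=D_L$ and $\Psi(u)=\min\{u^2,u^4\}$. For $Q\in\cQ_j$ we write $[g]_{t,Q}=(N_j\int_Q|g|^t)^{1/t}$. The proof of Theorem~\ref{thm:up} rests on three lemmas. The first allows arbitrary dependence between levels.

\begin{lemma}[Random shifts hidden by noise]\label{lem:mask}
Let $v=\sum_Qv_Q^\top\psi_Q$ be a random element of $L^2(\Sd)$. Suppose that, for each $j$, the vectors $(v_Q)_{Q\in\cQ_j}$ are integrable and independent. Let $\Xi\in\cH_L$ be standard Gaussian and independent of $v$. With $w_j=\min\{(D/N_j)^{1/2},(D/N_j)^3\}$,
\[
\TV(P_Lv+\Xi,\Xi)^2\lesssim\sum_jw_j\sum_{Q\in\cQ_j}\bigl(|\E v_Q|^2+\E\Psi(|v_Q|)\bigr).
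\]
\end{lemma}

\begin{proof}
By dominated convergence we may assume that only finitely many levels occur.

\medskip
\textit{Step 1: Removing the projection.}
Put $\rho_j=N_j/D$ and $c_j=C_0\min\{1,\rho_j^{-2}\}$. For large $C_0$, orthogonality and \eqref{eq:approxh} give
\[
\sum_jc_j^{-2}\|(\Pi_{j+1}-\Pi_j)h\|_2^2\le C_0^{-2}\Bigl(1+C\sum_{\rho_j>1}\rho_j^{-2/d}\Bigr)\|h\|_2^2\le\|h\|_2^2,\qquad h\in\cH_L .
\]
So the map $\mathsf A:(z_Q)\mapsto\sum_j\sum_{Q\in\cQ_j}c_j^{-1}z_Q^\top P_L\psi_Q$ is a contraction. Let $\xi_Q$ be independent standard Gaussian vectors. Applying $\mathsf A$ and adding independent Gaussian noise of covariance $I-\mathsf A\mathsf A^*$ sends $(c_jv_Q+\xi_Q)_Q$ to $P_Lv+\Xi$, and $(\xi_Q)_Q$ to $\Xi$, in law. It suffices to compare these two arrays.

\medskip
\textit{Step 2: Second moment.}
Choose weights $\omega_j\simeq\min\{\rho_j,\rho_j^{-1}\}^{1/4}$ with sum one. Put
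\[
u_Q=c_j\omega_j^{-1/2}v_Q,\qquad\eta=\sum_Q\bigl(|\E u_Q|^2+\E\Psi(|u_Q|)\bigr).
\]
Both $c_j^2/\omega_j$ and its square are $O(w_j)$. Hence $\eta$ is at most a constant times the asserted bound, and we may assume $\eta\le1$.

Let $\bar u_Q=u_Q\mathbf 1\{|u_Q|\le1\}$. Both $\PP(u_Q\neq\bar u_Q)$ and $\E|u_Q-\bar u_Q|$ are at most $\E\Psi(|u_Q|)$. So replacing every $u_Q$ by $\bar u_Q$ costs at most $\eta$ in total variation, and $\sum_Q|\E\bar u_Q|^2\le2\eta$. Let $\bar u'$ be an independent copy of $\bar u$. The $\chi^2$ divergence of $(\omega_j^{1/2}\bar u_Q+\xi_Q)_Q$ from $(\xi_Q)_Q$ satisfies
\[
1+\chi^2=\E\exp\Bigl(\sum_j\omega_j\sum_{Q\in\cQ_j}\bar u_Q^\top\bar u_Q'\Bigr)\le\sum_j\omega_j\prod_{Q\in\cQ_j}\E\exp(\bar u_Q^\top\bar u_Q'),
\]
by convexity and independence within levels. Since $e^x\le1+x+x^2$ on $[-1,1]$, each factor is at most $1+|\E\bar u_Q|^2+\E|\bar u_Q|^4$. Therefore $1+\chi^2\le e^{3\eta}$, and the total variation is $O(\eta^{1/2})$.
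\end{proof}

\begin{lemma}[Whitening error]\label{lem:white}
For a batch of size $\nu$ with regression function $g\in L^2(\Sd)$,
\[
T_Q=\langle g,\psi_Q\rangle+\nu^{-1/2}\bigl(e_Q(g)+\xi_Q\bigr).
\]
The $\xi_Q$ are independent standard Gaussian vectors, are independent of the design, and do not depend on $g$. The vector $e_Q(g)$ is linear in $g$ and depends only on the design points in $Q$. For $Q\in\cQ_j$, $\bar\nu=\nu/N_j$ and $2\le t\le4$, we have $e_Q(g)=e_Q(g-\Pi_jg)$ and
\[
|\E e_Q(g)|\lesssim\bar\nu^{-1/2}[g]_{2,Q},\qquad
\E|e_Q(g)|^t\lesssim[g]_{2,Q}^t+(1\vee\bar\nu)^{1-t/2}[g]_{t,Q}^t\lesssim[g]_{t,Q}^t .
\]
\end{lemma}

\begin{proof}
For good $Q\in\cQ_j$, the entries of $\tilde\psi_Q$ are supported in $Q$, lie in $V_{j+1}$, and are $\langle\cdot,\cdot\rangle_\nu$-orthogonal to $V_j$. Taken over all good cells, they are therefore $\langle\cdot,\cdot\rangle_\nu$-orthonormal. This proves the structural assertions, with
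\[
e_Q(g)=\sqrt\nu\bigl(\mathbf 1_{\{Q\text{ good}\}}\langle g,\tilde\psi_Q\rangle_\nu-\langle g,\psi_Q\rangle\bigr).
\]
Bessel's inequality gives $\sqrt\nu|\langle g,\phi_Q\rangle|\le\bar\nu^{1/2}[g]_{2,Q}$. If $\bar\nu<1$, the cell is never good, and both bounds follow.

Let $\bar\nu\ge1$. The Rosenthal--Kunita inequality \cite[Section 4.4]{App09} states that, for $t\ge2$,
\[
\E\Bigl|\sum_ih(x_i)-\nu\int h\Bigr|^t\lesssim\Bigl(\nu\int h^2\Bigr)^{t/2}+\nu\int|h|^t .
\]
Applied to $X=\sqrt\nu(\langle g,\phi_Q\rangle_\nu-\langle g,\phi_Q\rangle)$ and to $F=G_Q-I$, it gives
\[
\E|X|^t\lesssim[g]_{2,Q}^t+\bar\nu^{1-t/2}[g]_{t,Q}^t,\qquad\E\|F\|^4\lesssim\bar\nu^{-2}.
\]
Write $\psi_Q=A_0\phi_Q$ and $\mathbf 1_{\{Q\text{ good}\}}\tilde\psi_Q=(A_0+A)\phi_Q$. The Gram--Schmidt coefficients are smooth functions of $F$ on $\{\|F\|\le1/2\}$, and $A=-A_0$ off that set. Hence $\|A\|\lesssim\min\{1,\|F\|\}$, and $A$ differs from a linear function of $F$ by $O(\|F\|^2)$. As $\E F=0$, we get $\|\E A\|\lesssim\bar\nu^{-1}$. Now
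\[
e_Q(g)=(A_0+A)X+\sqrt\nu A\langle g,\phi_Q\rangle ,
\]
which gives the moment bound. For the mean, use also $\E X=0$ and $\E|AX|\lesssim\bar\nu^{-1/2}[g]_{2,Q}$.
\end{proof}

\begin{lemma}[Residual of the pilot]\label{lem:pilot}
Let $0<b<1/2$, $2\le p\le4$, $f\in\Theta$ and $n^{1/5}\le\nu\le n$. Let $\tilde f$ be the pilot of a batch of size $\nu$, and put $r=f-\tilde f$. Let $e_Q'$ refer to an independent batch of size at least $\nu$. There is an event $\Omega$, determined by the first batch and its auxiliary noise, with $\PP(\Omega^c)\le1/n$, such that the following holds for $\Eb[\,\cdot\,]=\E[\mathbf 1_\Omega\,\cdot\,]$. For some $c>0$ and all $j$,
\begin{gather}
\Eb\|r\|_2\lesssim n^{-c},\qquad\Eb\|r-\Pi_jr\|_2^2\lesssim N_j^{-2b},\label{eq:p1}\\
I_j:=N_j^{-1}\sum_{Q\in\cQ_j}\Eb\,\Psi(|e_Q'(r)|)\lesssim\nu^{-\gamma_0}\log^5n .\label{eq:p2}
\end{gather}
If $\gamma_1\ne\gamma_2$, then also
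\begin{equation}\label{eq:p3}
I_j\lesssim\nu^{-\gamma_0}+\nu^{-1}N_j^{1-2b}\log^6n .
\end{equation}
\end{lemma}

\begin{proof}
The index $k$ runs over the $O(\log n)$ levels with $N_k\le\nu$.

\medskip
\textit{Step 1: Absorbing the design error into the signal.}
Put
\[
f_k=(\Pi_{k+1}-\Pi_k)f,\qquad f_k^*=f_k+\nu^{-1/2}\sum_{Q\in\cQ_k}e_Q(f)^\top\psi_Q,\qquad r_2=f-\sum_kf_k^* .
\]
Lemma~\ref{lem:white} gives $\E\|f_k^*-f_k\|_p^p\lesssim(N_k/\nu)^{p/2}\|f-\Pi_kf\|_p^p$. By \eqref{eq:approxf} and $b<1/2$,
\begin{equation}\label{eq:star}
\E\|f_k^*\|_p^p\lesssim N_k^{-pb},\qquad
(\E\|r_2\|_p^p)^{1/p}\lesssim\nu^{-b}+\nu^{-1/2}\sum_kN_k^{1/2-b}\lesssim\nu^{-b}.
\end{equation}

\medskip
\textit{Step 2: Thresholding.}
There are $O(n)$ blocks, each with $O(\log n)$ coordinates. Let $\Omega$ be the event that the noise $\nu^{-1/2}(\xi_Q)$ has norm at most $\lambda$ in every block. The $\chi^2$ tail bound gives $\PP(\Omega^c)\le1/n$ for large $C_1$.

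Let $u_k$ be $f_k^*$ minus the level-$k$ part of $\tilde f$. Then $r=r_1+r_2$ with $r_1=\sum_ku_k$. Thresholding a block $z$ returns the projection of the origin onto the ball of radius $\lambda$ about $z$. On $\Omega$, this ball contains the corresponding coefficients of $f_k^*$. Hence, for $P\in\cQ_{k'}$,
\begin{equation}\label{eq:block}
[u_k]_{2,P}\le\min\{A_k,[f_k^*]_{2,P}\},\qquad A_k^2=4\lambda^2N_{k'}\simeq(N_k\vee\log n)/\nu .
\end{equation}
In particular $\|u_k\|_2\le\|f_k^*\|_2$. Summing over the levels from $j$ on, with \eqref{eq:approxf} and \eqref{eq:star}, gives the second bound in \eqref{eq:p1}.

\medskip
\textit{Step 3: Fourth moments.}
Define norms by $\|g\|_{(j)}^4=N_j^{-1}\sum_{Q\in\cQ_j}[g]_{2,Q}^4$. By Jensen's inequality they increase with $j$ and are at most $\|g\|_4$. Put $U_k^4=\Eb\|u_k\|_{(k')}^4$. From \eqref{eq:star} and \eqref{eq:block},
\begin{equation}\label{eq:U}
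U_k^4\lesssim A_k^{4-t}N_k^{-tb}\quad(0\le t\le p),\qquad\Eb\|u_k\|_4^4\lesssim U_k^4\log n .
\end{equation}
The second bound uses $\sup_Pu_k^2\lesssim(N_k/N_{k'})[u_k]_{2,P}^2$.

For $N_k\le\nu^{1/(1+2b)}$ take $t=0$. These levels contribute $O(\nu^{-\gamma_2/4})$ to $\sum_kU_k$. For the other levels take $t=p$. The resulting bounds on $U_k$ form a geometric progression, with end terms of orders $\nu^{-\gamma_2/4}$ and $\nu^{-\gamma_1/4}$. Its ratio equals one only if $\gamma_1=\gamma_2$. Thus $\sum_kU_k\lesssim\nu^{-\gamma_0/4}$, with an extra factor $\log n$ when $\gamma_1=\gamma_2$. In all cases Minkowski's inequality gives
\begin{equation}\label{eq:r1}
\Eb\|r_1\|_4^4\lesssim\nu^{-\gamma_0}\log^5n .
\end{equation}
Together with \eqref{eq:star}, this proves the first bound in \eqref{eq:p1}.

\medskip
\textit{Step 4: Conclusion.}
We have $\Psi(|x+y|)\lesssim|x|^4+|y|^p$. Applying Lemma~\ref{lem:white} conditionally on the first batch gives
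\[
I_j\lesssim\Eb\|r_1\|_{(j)}^4+\min\{1,N_j/\nu\}\,\Eb\|r_1\|_4^4+\nu^{-\gamma_1},
\]
and \eqref{eq:p2} follows from \eqref{eq:r1}.

Now let $\gamma_1\ne\gamma_2$. Since $\gamma_0\ge2b$ and $\min\{1,x\}\le x^{1-2b}$, the middle term is $O(\nu^{-1}N_j^{1-2b}\log^5n)$. In the first term, the levels with $k'\ge j$ contribute $O((\sum_kU_k)^4)=O(\nu^{-\gamma_0})$. The other levels have $N_k\lesssim N_j\log n$. For them, \eqref{eq:U} with $t=2$ gives $\Eb\|u_k\|_4^4\lesssim\nu^{-1}N_j^{1-2b}\log^2n$. Minkowski's inequality over $O(\log n)$ levels completes the proof of \eqref{eq:p3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
If $p>4$, replace it by $4$. This enlarges $\Theta$ and preserves $\gamma_0=\gamma_2<\gamma_1$.

\medskip
\textit{Step 1: Decomposition of the error.}
Put $r^{(s)}=f-\tilde f^{(s)}$. For $s\ge1$, apply Lemma~\ref{lem:white} to batch $s$, conditionally on the earlier batches. Set
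\[
e^{(s)}=\sum_Qe_Q(r^{(s-1)})^\top\psi_Q,\qquad\Xi_s=\sum_Q\xi_Q^\top P_L\psi_Q .
\]
Each $\Xi_s$ is standard Gaussian in $\cH_L$. For $0\le s\le S$ define
\[
H_s=-\frac{\nu_*}{\sqrt n}P_Lr^{(0)}+\sqrt{\frac{\nu_*}n}\,\Xi_0+\sum_{s'=1}^S\sqrt{\frac{\nu_{s'}}n}\,\Xi_{s'}+\sum_{s'=1}^s\sqrt{\frac{\nu_{s'}}n}\,P_Le^{(s')} .
\]
By \eqref{eq:out}, $H_S=\sqrt n(\tilde Z-P_Lf)$. The Gaussian terms add up to a standard Gaussian vector independent of $r^{(0)}$. So \eqref{eq:sizes} and \eqref{eq:p1} give $\TV(H_0,\Xi)\lesssim n^{-1}+n^{-c}\log n$.

\medskip
\textit{Step 2: Removing one batch error.}
To compare $H_s$ with $H_{s-1}$, condition on $\Xi_0$ and on batches $0,\dots,s-1$, including their auxiliary noise. Two random terms remain. The first is $(\nu_s/n)^{1/2}P_Le^{(s)}$, which is a function of the design of batch $s$. Within each level, the coefficients of $e^{(s)}$ are independent because the design is Poisson. The second is $\sum_{s'\ge s}(\nu_{s'}/n)^{1/2}\Xi_{s'}$. It is independent of the first, and its covariance is $c'I$ with $1/4\le c'\le1$.

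Apply Lemma~\ref{lem:mask} to $v=(\nu_s/(c'n))^{1/2}e^{(s)}$, using $\Psi(au)\le4a^2\Psi(u)$ for $0\le a\le2$. Then average over the conditioning, using Jensen's inequality on the event $\Omega$ of batch $s-1$. By Lemma~\ref{lem:white},
\[
\TV(H_s,H_{s-1})\lesssim\frac1n+\Bigl\{\frac{\nu_s}n\sum_jw_j\Bigl(\frac{N_j^2}{\nu_s}\,\Eb\|r^{(s-1)}-\Pi_jr^{(s-1)}\|_2^2+N_jI_j\Bigr)\Bigr\}^{1/2},
\]
where $I_j$ is as in Lemma~\ref{lem:pilot} with $\nu=\nu_s/\kappa$.

\medskip
\textit{Step 3: Summation.}
For $1\le a\le2$ we have $\sum_jw_jN_j^a\lesssim D^a$. By \eqref{eq:p1} and \eqref{eq:p2}, the expression in braces is at most a constant times
\[
n^{-1}D^{2-2b}+n^{-1}\kappa D\nu_s^{1-\gamma_0}\log^5n .
\]
If $\kappa=2$ and $\gamma_1\ne\gamma_2$, then \eqref{eq:p3} gives instead $n^{-1}D^{2-2b}\log^6n+n^{-1}D\nu_s^{1-\gamma_0}$. Take square roots and sum over $s$. The terms containing $\nu_s$ grow geometrically, since $\gamma_0<1$. The others occur $S$ times, and $n^{-1/2}D^{1-b}=(D/n^{\gamma_3})^{1-b}$. This yields \eqref{eq:up1} and \eqref{eq:up2}.
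\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If the unique minimizer is $\gamma_1$ or $\gamma_2$, use \eqref{eq:up2}. If it is $\gamma_3$, use \eqref{eq:up1} with $\kappa=n^\epsilon$, where $0<\epsilon<\min\{1/4,\gamma_0-\gamma_3\}$. For the last assertion use \eqref{eq:up1} with $\kappa=2$, noting that $5(1-b)>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Put $\varrho_n=D/n^\gamma$. By monotonicity in $L$ we may assume $1\lesssim\varrho_n\le\log^4n$. In particular $D\to\infty$ and $D/n\to0$. Let $Z'$ be any randomized statistic, and let $\delta=\sup_\Theta\TV(Z',Z)$. Under any prior with $\PP(f\in\Theta)\to1$,
\begin{equation}\label{eq:joint}
\TV\bigl((f,Z'),(f,Z)\bigr)\le\delta+o(1).
\end{equation}
None of the $o(1)$ terms below depends on $Z'$. We assume $p<\infty$ until Step 5. The constant $c_0\in(0,1]$ is chosen small in terms of $\Theta$.

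\medskip
\textit{Step 1: The case $\gamma=\gamma_1$.}
Fix $x_0\in\Sd$ and put $\varphi=D^{-1/2}K_L(x_0,\cdot)$. Then $\|\varphi\|_2=1$, and $\varphi\ge\sqrt D/2$ on the cap $B$ of radius $1/(2L)$ about $x_0$. Place $J\simeq n/D$ disjoint caps of measure $1/(2n)$ in $B$. On them take smooth bumps $0\le\chi_a\le1$, $a=1,\dots,J$, with $\int\chi_a\gtrsim1/n$ and with derivatives of order $k\le 2d+1$ bounded by $O(n^{k/d})$. With independent standard normal $g_0,\dots,g_J$, let
\[
f=A\sum_{a=1}^Jg_a\chi_a+\frac{\log n}{\sqrt n}\,g_0\varphi,\qquad A=c_0\varrho_n^{1/p}.
\]
By the law of large numbers and \eqref{eq:member}, the first term has Besov norm $O(AD^{-1/p}n^b)=O(c_0)$ with probability tending to one. The Besov norm of $\varphi$ is $O(D^{b+1/2-1/p})$. Since $pb<1$, we have $pb(b+1/2-1/p)<1/2$, so the norm of the second term tends to zero in probability. Thus $\PP(f\in\Theta)\to1$.

The posterior law of $\theta=\sqrt n\langle f,\varphi\rangle$, given the regression data, is Gaussian. Its variance $V$ can only decrease if we also reveal $g_a$ for every cap that contains a design point. Therefore
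\begin{equation}\label{eq:V}
V\ge\Bigl(\frac1{\log^2n}+\frac1n\sum_i\varphi(x_i)^2\Bigr)^{-1}+nA^2\sum_{a\text{ empty}}\langle\chi_a,\varphi\rangle^2 .
\end{equation}
The average of $\varphi(x_i)^2$ has mean one and variance at most $D/n$. The number of design points in the small caps is binomial with mean $J/2\to\infty$. So at least $J/4$ caps are empty with probability tending to one. Since $\langle\chi_a,\varphi\rangle\gtrsim\sqrt D/n$ and $A\gtrsim1$, we obtain $V\ge V_n:=1+cA^2$ with probability tending to one, for some $c>0$.

Let $\xi\sim\mathcal N(0,1)$. The error $\sqrt n\langle Z,\varphi\rangle-\theta$ has the law of $\xi$. In contrast,
\[
\PP\bigl(|\sqrt n\langle Z',\varphi\rangle-\theta|\le u\bigr)\le\PP\bigl(|\xi|\le uV_n^{-1/2}\bigr)+o(1).
\]
Taking $u=V_n^{1/4}$ and using \eqref{eq:joint}, we get $\delta\ge\PP(V_n^{-1/4}<|\xi|\le V_n^{1/4})-o(1)$. This proves both assertions of (ii) in this case.

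\medskip
\textit{Step 2: A sign problem under an isotropic prior.}
Let $L'\ge L$ and $D'=D_{L'}$. Give $f\in\cH_{L'}$ independent $\mathcal N(0,\tau^2/n)$ coefficients, where
\[
\tau=c_0\min\{1,n^{1/2}(D')^{-1/2-b}\}.
\]
The variable $\|\sqrt nf/\tau\|_p$ has mean $O(\sqrt{D'})$. By the Gaussian Poincar\'e inequality, its variance is at most $(D')^{1-2/p}=o(D')$. Hence \eqref{eq:BJ} and \eqref{eq:member} give $\PP(f\in\Theta)\to1$.

Put $\vartheta=\sqrt nP_Lf$ and $\Gamma(z)=\int\sign(z)\,\vartheta$ for $z\in\cH_L$. Let $M$ be the posterior mean of $\vartheta$ given the regression data. Let $v(x)$ be the variance of $M(x)$ given the design. Then
\[
\Gamma(Z')\le\|M\|_1+\int\sign(Z')(\vartheta-M).
\]
Given the design, $M$ and $\vartheta-M$ are centered Gaussian with covariances at most $\tau^2I$, and $\vartheta-M$ is independent of $(M,Z')$. The two terms on the right are thus conditionally uncorrelated. Each has conditional variance at most $\tau^2$, the first by the Poincar\'e inequality.

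In the sequence model the posterior mean is a positive multiple of $Z$, so the same decomposition holds with equality. There $v(x)$ is replaced by $v_0=\tau^4D/\varsigma$, where $\varsigma=1+\tau^2\le2$. Consequently
\[
\Gamma(Z')\le\sqrt{2/\pi}\int\sqrt v+U,\qquad\Gamma(Z)=\sqrt{2v_0/\pi}+U_0,
\]
where $U$ and $U_0$ are centered, with variances at most $2\tau^2$.

Suppose that, for some deterministic $\epsilon_n>0$,
\begin{equation}\label{eq:gap}
\PP\Bigl(\int\sqrt{v/v_0}\le1-\epsilon_n\Bigr)\to1 .
\end{equation}
By \eqref{eq:joint} we can couple $\Gamma(Z)$ and $\Gamma(Z')$ so that they agree with probability at least $1-\delta-o(1)$. Then $U-U_0\ge\Delta:=\epsilon_n\sqrt{2v_0/\pi}$ with probability at least $1-\delta-o(1)$. Since $\operatorname{Var}(U-U_0)\le8\tau^2$, Cantelli's inequality gives
\begin{equation}\label{eq:cantelli}
\delta\ge\frac{\Delta^2}{\Delta^2+8\tau^2}-o(1),\qquad\frac{\Delta^2}{\tau^2}\simeq\tau^2D\epsilon_n^2 .
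\end{equation}

It remains to establish \eqref{eq:gap}. Let $\Phi(x)$ list the harmonics of degree at most $L'$. Regard $P_L$ as a coordinate projection, and put
\[
\phi=P_L\Phi,\qquad G=n^{-1}\sum_i\Phi(x_i)\Phi(x_i)^\top,\qquad F=G-I .
\]
Given the design, the posterior mean of the coefficients of $\sqrt nf$ has covariance
\[
\tau^2I-\tau^2(I+\tau^2G)^{-1}=\frac{\tau^4}\varsigma\Bigl\{I+\frac F\varsigma-\frac{\tau^2}\varsigma F(I+\tau^2G)^{-1}F\Bigr\}.
\]
As $|\phi(x)|^2=D$, this gives
\begin{equation}\label{eq:v}
\frac v{v_0}=1+\frac\eta\varsigma-\zeta,\qquad
\eta(x)=\frac1n\sum_i\frac{K_L(x,x_i)^2}D-1,\qquad
\zeta=\frac{\tau^2}{\varsigma D}\,\phi^\top F(I+\tau^2G)^{-1}F\phi .
\end{equation}
Here $\zeta\ge0$ and $\eta\ge-1$. By the addition formula, $\int\eta=0$ for every design.

\medskip
\textit{Step 3: The case $\gamma=\gamma_3$.}
Here $b\ge1/4$, so $D\gtrsim n^{1/(1+2b)}$. Take $L'=L$. Then $\tau^2\simeq nD^{-1-2b}$.

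If $h\ge-1$ and $\int h=0$, the Cauchy--Schwarz inequality applied to $h=(\sqrt{1+h}-1)(\sqrt{1+h}+1)$ gives $\int\sqrt{1+h}\le1-\|h\|_1^2/8$. By \eqref{eq:v},
\[
\int\sqrt{v/v_0}\le1-\|\eta\|_1^2/32 .
\]
By \eqref{eq:kernel}, the variable $K_L(x,x_1)^2/D$ has mean one, lies in $[0,D]$, and is at least $D/4$ with probability $\gtrsim1/D$. Hence $\E\eta(x)^2\simeq D/n$ and $\E\eta(x)^4\lesssim(D/n)^2$. H\"older's inequality then gives $\E\|\eta\|_1\gtrsim(D/n)^{1/2}$.

Moving one design point changes $\|\eta\|_1$ by at most $2/n$. The Efron--Stein inequality therefore gives $\operatorname{Var}\|\eta\|_1\lesssim1/n=o(D/n)$, as for kernel density estimators \cite{DL01}. Thus \eqref{eq:gap} holds with $\epsilon_n\simeq D/n$, and
\[
\tau^2D\epsilon_n^2\simeq D^{2-2b}/n=\varrho_n^{2-2b}.
\]
Both assertions of (ii) follow from \eqref{eq:cantelli}.

\medskip
\textit{Step 4: The case $\gamma=\gamma_2<\gamma_3$.}
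Here $b<1/4$. Take $D'\simeq n^{1/(1+2b)}$. Then $D=o(D')$ and $\tau\simeq1$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro12} gives $\PP(\|G\|>2)\le D'(e/4)^{n/D'}\to0$. On $\{\|G\|\le2\}$, \eqref{eq:v} and $\int\phi\phi^\top=P_L$ yield
\[
\int\sqrt{v/v_0}\le1-\frac12\int\zeta\le1-\frac{\tau^2}{12D}\tr(P_LF^2).
\]
Since $\tr(P_LG)=D$,
\[
\tr(P_LF^2)=\frac{D(D'-1)}n+\frac1{n^2}\sum_{i\ne i'}\bigl\{K_L(x_i,x_{i'})K_{L'}(x_i,x_{i'})-D\bigr\}.
\]
Each summand has mean zero given either argument, and second moment at most $D^2D'$. The last term thus has variance at most $2D^2D'/n^2$, and is negligible compared with the first. So \eqref{eq:gap} holds with $\epsilon_n\simeq\tau^2D'/n$, and
\[
\tau^2D\epsilon_n^2\simeq\tau^6Dn^{-4b/(1+2b)}=\tau^6\varrho_n .
\]
By \eqref{eq:cantelli}, the proof of (ii) is complete.

\medskip
\textit{Step 5: The case $p=\infty$.}
Divide $\tau$ by $\sqrt{\log n}$. Bernstein's inequality and a union bound over a net give $\|f\|_\infty\lesssim\tau(D'\log n/n)^{1/2}$ with probability tending to one. So again $\PP(f\in\Theta)\to1$. The rest of Steps 2--4 is unchanged. The quantity $\tau^2D\epsilon_n^2$ now has order $\varrho_n^{2-2b}/\log n$ in Step 3 and $\varrho_n/\log^3n$ in Step 4. Both tend to infinity under the assumption of (iii).
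\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sob}]
Theorem~\ref{thm:main} holds for every radius, so passing to an equivalent norm does not matter. For $p=2$ and $b<1/2$ we have $2b<4b/(1+2b)$ and $4b(1-b)<1$. Hence $\gamma_1=2b$ is the unique minimizer, which proves (i).

For $\beta<d/2$, part (ii) is the comparison of $d/(2\alpha+d)$ with $2\beta/d$. For $\beta\ge d/2$, condition \eqref{eq:cond} holds automatically, and it also holds for some $\beta'<d/2$. It then suffices to embed $H^\beta$ in $H^{\beta'}$. Finally, for $\alpha=\beta$ the condition reads $4\beta^2+2\beta d-d^2>0$, which is (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:des}]
For (i), we may assume $\varrho_n:=D/n^{\gamma_1}\le\log^4n$. By averaging over $x_0$, choose the cap $B$ of Step 1 above so that it contains $O(n/D)$ design points in expectation. Fix $\epsilon>0$, and repeat that step with $J\simeq n/(\epsilon D)$ caps of measure $\epsilon/n$, taking $c_0$ small in terms of $\epsilon$. By Markov's inequality, at least half of the caps are empty with probability $1-O(\epsilon)$. On that event \eqref{eq:V} gives $V\ge c_\epsilon\varrho_n^{2/p}\to\infty$. The lower limit of the deficiency is therefore at least $1-O(\epsilon)$, and $\epsilon$ is arbitrary.

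For (ii), take $2n$ disjoint caps of measure $\simeq1/n$, and select $n$ of them that contain no design point. By \eqref{eq:member}, the sum $h=c_0n^{-b}\sum_a\chi_a$ over the selected caps lies in $\Theta$. Moreover $\sqrt n\int h\gtrsim n^{1/2-b}\to\infty$. For a fixed integer $J$, the functions $jh/J$, $1\le j\le J$, generate identically distributed regression data. Their laws in \eqref{eq:seq} with $L=0$ concentrate on disjoint intervals. The deficiency is thus at least $1-1/J-o(1)$ for every $J$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Alp93} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24:246--262, 1993.

\bibitem{App09} D.~Applebaum. \emph{L\'evy Processes and Stochastic Calculus}. Cambridge University Press, second edition, 2009.

\bibitem{BCLZ02} L.~D. Brown, T.~T. Cai, M.~G. Low, and C.-H. Zhang. Asymptotic equivalence theory for nonparametric regression with random design. \emph{Ann. Statist.}, 30:688--707, 2002.

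\bibitem{BL96} L.~D. Brown and M.~G. Low. Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.}, 24:2384--2398, 1996.

\bibitem{BZ98} L.~D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is $1/2$. \emph{Ann. Statist.}, 26:279--287, 1998.

\bibitem{Cai99} T.~T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.}, 27:898--924, 1999.

\bibitem{DX13} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{Dur26} C.~Durastanti. Spectral Bayesian regression on the sphere. arXiv:2601.20528, 2026.

\bibitem{ES96} S.~Efromovich and A.~Samarov. Asymptotic equivalence of nonparametric regression and white noise model has its limits. \emph{Statist. Probab. Lett.}, 28:143--145, 1996.

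\bibitem{IS03} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{Kro25} M.~Kroll. Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise. arXiv:2508.21656, 2025 (revised 2026).

\bibitem{LC86} L.~Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem{Nov88} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer, 1988.

\bibitem{Nus96} M.~Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.}, 24:2399--2430, 1996.

\bibitem{RS18} K.~Ray and J.~Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math. Stat. Learn.}, 1:101--170, 2018.

\bibitem{Rei08} M.~Rei\ss. Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.}, 36:1957--1982, 2008.

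\bibitem{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\end{thebibliography}

\end{document}
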